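# A Narrow Window Suffices: Order-Optimal Equal-Rate Quantization at High Resolution via Channel Scale Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaleSweep searches a narrow window of scales and scores them with a diagonal surrogate for the layer error. We ask what a narrow window can achieve for the true error, which is governed by a full Hessian $H$. For formats that spend $b$ bits on each of $d$ input channels, and for i.i.d. continuous weights, we prove a lower bound of order $4^{-b}\Phi_1(H)$, where $\Phi_1$ is an explicit function of the principal minors.

Our main theorem matches this bound at high resolution. For every positive definite $H$, there are real channel scales, within a factor $3/2$ of one another, for which the integer grid with optimal rounding is within a universal constant factor of the best such format. The constant is very large, but it depends on neither $d$ nor $H$. GPTQ, and FP8 scales in the same window, can miss this order by an unbounded factor.

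For Gaussian weights at high resolution, two entropy-coded variants have small gaps to their lower bounds: $0.82$ bit for rotated blocks of 16 with optimal rounding, and $0.51$ bit for a multi-scale format with a quadratic-time encoder. Our upper bounds do not cover the 4-bit E2M1 grid.

## 1 Introduction

Post-training quantization replaces a weight matrix $W$ by a matrix $\hat W$ with small reconstruction error $\|XW-X\hat W\|_F^2$. Hardware formats add a constraint: every channel or micro-block receives the same number of bits and is decoded on its own. Once the element grid is fixed, only the scales and the rounding remain free.

ScaleSweep (Lin and Wan, 2026) proves that an MSE-optimal NVFP4 block scale lies in a narrow window around the AbsMax scale, and sweeps that window. Because $H=X^TX$ couples the channels, it keeps only the diagonal of $H$. Two questions about the original objective remain. How small can the error of an equal-rate format be? Does a narrow window still contain scales that reach this error?

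Existing theory answers neither. The water-filling bound $d\det(H)^{1/d}$ assumes that bits can move between channels. The GPTQ error respects equal rates, but can be arbitrarily larger. We show that the answer is a third quantity, and that at high resolution the window suffices up to a constant.

Our contributions are as follows.

- **The limit.** We define $\Phi_n(H)$ for block size $n$. For i.i.d. continuous weights it bounds the error of every equal-rate format from below, including NVFP4 with a fixed global scale (Theorem 4.2).
- **Scales attain it.** For every $H\succ0$, real channel factors in $[1,3/2]$ make the optimally rounded integer grid match the bound for $n=1$ at high resolution, up to a universal constant (Theorem 4.4). No rotation, lookup table or entropy coder is used.
- **Every bit-width.** With $O((\log d)^{2/3})$ extra bits and optimal rounding, such a grid matches arbitrary per-channel lookup tables that stay in the weight range (Theorem 4.5).
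- **Small constants.** For Gaussian weights at high resolution, with rate measured by entropy, two variants are within factors $3.08$ and $2.03$ of the lower bound. The second has an efficient encoder (Theorems 4.6 and 4.7).

## 2 Related Work

**Scale selection.** Cook et al. (2025), Gupta et al. (2026) and Lin and Wan (2026) search block scales under entrywise losses. Amboage et al. (2026), Ding et al. (2026) and Zhao et al. (2026) bring off-diagonal Hessian entries into the search. Channel factors appear in SmoothQuant (Xiao et al., 2023), and Ben David et al. (2026) optimize them together with NVFP4 block scales. We know of no earlier theorem that compares bounded scales with the best equal-rate format.

**Limits of layerwise quantization.** Without clipping, GPTQ (Frantar et al., 2023) is Babai's nearest-plane algorithm (Chen et al., 2025; Birnick, 2025). WaterSIC (Lifar et al., 2026) comes within $0.255$ bit of water-filling at high rate, using unrestricted scale ratios and unequal channel rates. Harbuzova et al. (2026) obtain a near-optimal Hessian-independent codebook, which has no product structure. Saab et al. (2026) prove spectral lower bounds for scaled formats. Section 5 shows that the spectrum cannot determine the equal-rate limit.

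**Lattices and multi-user coding.** The partition behind $\Phi_n$ is that of Fujishige (1980), applied to $\log\det$. Our lower bound is a cut-set argument of the kind used for multiple-access channels (Tse and Hanly, 1998). Generic real gains separate integer constellations in real interference alignment (Motahari et al., 2014), where the dimension is fixed. Shapira and Weiss (2016) find stable lattices in closures of diagonal orbits, but their scalings act on the ambient coordinates and are unbounded. Our main proof uses theorems of Regev and Stephens-Davidowitz (2017, 2024) and of Klartag and Lehec (2025), stated in Appendix A.

## 3 Preliminary

### 3.1 Notation

The objective separates over the columns of $W$, so we consider one column $w\in\mathbb R^d$ and the loss
$$\|w-\hat w\|_H^2=(w-\hat w)^TH(w-\hat w).$$
Unless stated otherwise, $H$ is positive definite. For $S\subseteq[d]=\{1,\dots,d\}$, let $H_S$ be the principal submatrix, with $\det H_\emptyset=1$. Write $H=R^TR$ with $R$ upper triangular. *Optimal rounding* means choosing a representable $\hat w$ of least loss.

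### 3.2 Equal-Rate Formats

Partition $[d]$ into blocks of size $n$. A *block set* is a union of blocks.

A format with block size $n$ and rate $b$ outputs $\hat w$ as a function of $w$ and of shared randomness $Z$ independent of $w$. For every block $B$, the entropy of $\hat w_B$ given $Z$ must be at most $bn$ bits. Codebooks may depend on $H$, and the encoder sees all of $w$.

This covers all fixed-length formats. NVFP4 with a fixed global scale has $n=16$ and $b=4.5$. Per-channel lookup tables have $n=1$.

The *$b$-bit integer format* with step $\Delta$ and channel factors $\sigma$ consists of the vectors
$$\hat w_k=\Delta\sigma_kq_k,\qquad q_k\in\mathbb Z,\quad |q_k|<2^{b-1}.$$
The factors are shared by all columns of $W$, as smoothing factors are.

## 4 Method

### 4.1 Optimization Objective

We split the channels into levels. Put $D_0=\emptyset$. Given $D_{i-1}\ne[d]$, let $E_i$ be a largest nonempty block set $S\subseteq[d]\setminus D_{i-1}$ that minimizes
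$$\left(\frac{\det H_{D_{i-1}\cup S}}{\det H_{D_{i-1}}}\right)^{1/|S|}.$$
Call the minimum $\theta_i$, and put $D_i=D_{i-1}\cup E_i$. Define
$$\Phi_n(H)=\sum_i|E_i|\,\theta_i .$$
The levels can be found by submodular minimization (Fujishige, 1980).

**Lemma 4.1.**
$$\Phi_n(H)=\min\{\operatorname{tr}(H\Sigma):\ \Sigma\succ0,\ \det\Sigma_S\ge1\text{ for all block sets }S\}.$$
*In particular, for every channel order,*
$$d\det(H)^{1/d}\le\Phi_n(H)\le\Phi_1(H)\le\sum_kR_{kk}^2\le\operatorname{tr}H .$$

The first term in this chain is the water-filling value. The last two govern GPTQ and the diagonal surrogate.

**Theorem 4.2 (lower bound).** *Let $w$ have i.i.d. entries with finite differential entropy $h$ bits, and put $P=4^h/(2\pi e)$. Every format with block size $n$ and rate $b$ satisfies*
$$\mathbb E\|w-\hat w\|_H^2\ge P\,4^{-b}\,\Phi_n(H).$$

Here $P=1$ for standard Gaussian weights, and $P=2/(\pi e)$ for uniform weights on $[-1,1]$.

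### 4.2 Channel Scale Selection

A grid can have large error because its dual lattice contains a sublattice of small determinant. Principal minors control only the sublattices spanned by coordinates. The next lemma shows that bounded factors, together with powers of two that are bounded on average, bring all the others under control.

**Lemma 4.3.** *Let $\Sigma\succ0$ have all principal minors at least $1$. Let $a\ge4$ be an integer and $N=2^{a(a+2)+3}$. There are $\sigma_k\in[1,3/2]$ and integers $j_k\ge0$ with*
$$|\{k:j_k\ge j\}|\le2^{-(a-3)j}\,d\qquad(j=0,1,2,\dots),$$
*such that every sublattice of $\prod_k(2N\,32^{j_k}/\sigma_k)\mathbb Z$ has determinant at least $1$ in the norm $\|\cdot\|_\Sigma$.*

A first-moment argument with independent scales would need $N$ of order $d$. We instead choose the scales one at a time, and set aside the channels that earlier choices have put at risk. The main step shows that these are a small fraction of all channels, so they can be treated recursively. The powers of two can then be removed at bounded cost.

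**Theorem 4.4 (main theorem).** *There is a universal constant $C$ with the following property. For every $d$ and every $H\succ0$, there are factors $\sigma\in[1,3/2]^d$ and scores $\alpha_k>0$ with $\sum_k\alpha_k\le C\,\Phi_1(H)$ such that:*

*(a) For all exponents $e\in\mathbb Z^d$ and all $w\in\mathbb R^d$,*
$$\min_{q\in\mathbb Z^d}\big\|w-(\sigma_k2^{e_k}q_k)_k\big\|_H^2\le\sum_k\alpha_k4^{e_k}.$$

*(b) If $4^b>16C\,\Phi_1(H)/\lambda_{\min}(H)$, then the $b$-bit integer format with step $2^{2-b}$ and factors $\sigma$ represents every $w\in[-1,1]^d$ with loss at most $16C\,4^{-b}\Phi_1(H)$.*

Combine (b) with Theorem 4.2. The *worst-case* error of this integer format is within a factor $8\pi eC$ of the *average* error, on uniform weights, of the best format with $n=1$ and the same rate.

In (a), one choice of $\sigma$ serves every pattern of power-of-two block scales. The bound is diagonal, like the weighted objective of ScaleSweep, but its scores sum to $O(\Phi_1(H))$ instead of $\operatorname{tr}H$.

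The condition on $b$ can be traded for a slowly growing number of bits.

**Theorem 4.5 (every bit-width).** *There is a universal $C'$ with the following property. Let $d\ge2$, $b\ge1$ and $H\succeq0$. Take any tables $\mathcal C_k\subset[-1,1]$ with $|\mathcal C_k|\le2^b$. Let $D$ be their expected loss under optimal rounding, for $w$ uniform on $[-1,1]^d$. Then some integer format with factors in $[1,3/2]$ and at most $b+C'(\log_2d)^{2/3}$ bits represents every $w\in[-1,1]^d$ with loss at most $D$.*

### 4.3 Variants with Explicit Constants

**One scale per micro-block.** Suppose that $16$ divides $d$ and each block is rotated, as in MR-GPTQ (Egiazarian et al., 2025). Then one scale per block suffices, and it need not depend on $H$. Independently for each block $B$, draw a Haar matrix $U_B\in O(16)$, and draw $1/\sigma_B$ with density proportional to $u^{15}$ on $[2^{-1/2},1]$.

**Theorem 4.6.** *Let $w\sim\mathcal N(0,I)$ be rounded optimally to $\Delta\bigoplus_B\sigma_BU_B\mathbb Z^{16}$. For every fixed $H\succ0$, as $\Delta\to0$, this format has block size $16$, rate $b=\log_2(\sqrt{2\pi e}/\Delta)+o(1)$, and expected loss at most*
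$$(3.08+o(1))\,4^{-b}\,\Phi_{16}(H).$$

**Several scales per channel.** Optimal rounding is a closest-vector problem. It can be avoided if error feedback may return to a channel with a new scale. The construction adapts the rate splitting of Rimoldi and Urbanke (1996).

**Theorem 4.7.** *Let $w\sim\mathcal N(0,I)$ and fix $H\succ0$. As $b\to\infty$, there is a format with $n=1$, rate $b$, and expected loss at most*
$$\big((\pi e/6)^2+o(1)\big)\,4^{-b}\,\Phi_1(H).$$
*Given a schedule that depends only on $H$ and $b$, its encoder uses at most $2d-1$ dithered scalar roundings and $O(d^2)$ arithmetic operations per column.*

All proofs are in Appendix B.

## 5 Comparison

Let $d\ge2$ and $H=\mathbf 1\mathbf 1^T+\lambda I$. Then $(\det H_S)^{1/|S|}=\lambda(1+|S|/\lambda)^{1/|S|}$, which decreases in $|S|$. So there is one level, and
$$\Phi_1(H)=d\lambda(1+d/\lambda)^{1/d}\to0\qquad\text{as }\lambda\to0 .$$
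At unit step and without clipping, the worst-case losses are as follows.

| Factors in $[1,3/2]$ | Rounding | Worst-case loss |
|---|---|---|
| Any fixed real factors | GPTQ, any order | $\ge1/4$ |
| All equal | Optimal | $\ge1/4$ |
| E4M3, swept anew for each $w$ | Optimal | $\ge1/256$ |
| Those of Theorem 4.4 | Optimal | $\le C\Phi_1(H)\to0$ |

The first row holds because the worst-case GPTQ loss is $\frac14\sum_k\sigma_k^2R_{kk}^2$ and $R_{11}^2>1$. The next two hold because $\sum_k\hat w_k$ lies in $\sigma_1\mathbb Z$ and in $\frac18\mathbb Z$, respectively. Thus FP8 scales, which Lin and Wan find nearly as good as real scales under their surrogate, can be worse by an unbounded factor under the true objective.

The diagonal matrix with the same spectrum has $\Phi_1=\operatorname{tr}H\ge d$. Hence no function of the spectrum, water-filling included, gives the equal-rate limit up to a constant.

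## 6 Conclusion

At high resolution, the best error of a format with $b$ bits per channel has order $4^{-b}\Phi_1(H)$, uniformly over dimensions and positive definite Hessians. For bounded weights, the integer grid reaches this order with optimal rounding and real channel scales from a window of ratio $3/2$.

## Limitations

Theorem 4.2 applies to NVFP4, but none of our upper bounds does. The proof of Theorem 4.4 gives $C=2^{457}C_0$, with $C_0$ from Appendix A, so it settles the order of the error and gives no usable numerical bound. Theorems 4.4–4.6 provide no efficient rounding, and we do not bound the cost of finding the factors or the schedule. Theorems 4.6 and 4.7 measure rate by entropy. We ran no experiments.

## A Lattice Background

For a lattice $\mathcal L$ in a Euclidean space, let $\rho(\mathcal L)=\sum_{y\in\mathcal L}e^{-\pi\|y\|^2}$, and let $\mu(\mathcal L)$ be its covering radius. Sublattices may have any rank. Poisson summation gives $\rho(\mathcal L)\ge1/\det\mathcal L$. A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. The dual of $\prod_ks_k\mathbb Z$ under $\|\cdot\|_{\Sigma^{-1}}$ is $\prod_ks_k^{-1}\mathbb Z$ under $\|\cdot\|_\Sigma$.

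**(F1)** (Regev and Stephens-Davidowitz, 2017.) Any sublattices $\Gamma,\Gamma'$ of a lattice satisfy
$$\rho(\Gamma)\rho(\Gamma')\le\rho(\Gamma\cap\Gamma')\rho(\Gamma+\Gamma').$$

**(F2)** For a primitive sublattice $\mathcal L'$, we have $\mu(\mathcal L)^2\le\mu(\mathcal L')^2+\mu(\mathcal L/\mathcal L')^2$. The same holds for the mean squared distance from a uniform point to the lattice. Both follow by rounding in the quotient first.

**(F3)** Every lattice has a canonical filtration by primitive sublattices, whose successive quotients are stable lattices scaled by factors $\nu_1<\nu_2<\cdots$. A stable lattice of rank $r$ has $\mu^2\le C_0r$ for a universal $C_0$. This is Theorem 6.7 of Regev and Stephens-Davidowitz (2024), combined with the boundedness of the slicing constant (Klartag and Lehec, 2025).

**(F4)** (Regev and Stephens-Davidowitz, 2024, Theorem 1.2.) If all sublattices of a rank-$d$ lattice $\mathcal L$ have determinant at least $1$, then $\rho(t\mathcal L)\le3/2$ for $t=10(\log_2d+2)$.

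We also need an elementary inequality.

**(F5)** Let $0<\theta_1\le\theta_2\le\cdots$ and $r_i,x_i>0$ be finite sequences. If $\prod_{l\ge i}x_l^{r_l}\ge\prod_{l\ge i}\theta_l^{r_l}$ for all $i$, then $\sum r_ix_i\ge\sum r_i\theta_i$.

Indeed, $x_i-\theta_i\ge\theta_i\ln(x_i/\theta_i)$. With $\theta_0=0$, summation by parts gives
$$\sum_ir_i\theta_i\ln\frac{x_i}{\theta_i}=\sum_i(\theta_i-\theta_{i-1})\sum_{l\ge i}r_l\ln\frac{x_l}{\theta_l}\ge0 .$$

## B Proofs

### B.1 Proof of Lemma 4.1

**Notation.** Order the channels as $E_1,E_2,\dots$. The set $E_i\cup E_{i+1}$ was a candidate at step $i$, so $\theta_i\le\theta_{i+1}$.

Let $H^{(i)}=R_{E_i}^TR_{E_i}$ be the Schur complement of $H_{D_{i-1}}$ in $H_{D_i}$. By construction, $H^{(i)}/\theta_i$ has determinant $1$, and its principal minors on block sets are at least $1$. By Jacobi's complementary minor identity, the same holds for
$$\Sigma^{(i)}=\theta_i\,(H^{(i)})^{-1}.$$

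**Lower bound.** Write a feasible $\Sigma$ as $QQ^T$ with $Q$ upper triangular. Let $x_i$ be the geometric mean of $R_{kk}^2Q_{kk}^2$ over $k\in E_i$. Then
$$\operatorname{tr}(H\Sigma)=\|RQ\|_F^2\ge\sum_i|E_i|x_i,\qquad \prod_{l\ge i}x_l^{|E_l|}=\det\Sigma_{[d]\setminus D_{i-1}}\prod_{l\ge i}\theta_l^{|E_l|}.$$
So (F5) gives $\operatorname{tr}(H\Sigma)\ge\Phi_n(H)$.

**Attainment.** Let $\Theta$ be diagonal with entry $\theta_i$ on $E_i$, and put $\Sigma^*=R^{-1}\Theta R^{-T}$. Then $\operatorname{tr}(H\Sigma^*)=\Phi_n(H)$. For $x\sim\mathcal N(0,\Sigma^*)$, the covariance of $x_{E_i}$ given all later levels is $\Sigma^{(i)}$. Conditioning on fewer coordinates only increases it. Hence $\det\Sigma^*_S\ge\prod_i\det\Sigma^{(i)}_{S\cap E_i}\ge1$ for every block set $S$.

**The chain.** The first inequality is AM–GM, and the second compares feasible sets. For the third, in any order, take $\Sigma=QQ^T$ with $Q=R^{-1}\operatorname{diag}(R_{kk})$. Since $Q$ is unit triangular, Cauchy–Binet gives $\det\Sigma_S\ge(\det Q_S)^2=1$. The last is $R_{kk}^2\le H_{kk}$. ∎

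### B.2 Proof of Theorem 4.2

We may assume that $\Sigma=\mathbb E(w-\hat w)(w-\hat w)^T$ is finite. For every block set $S$, the Gaussian maximum-entropy bound for $w_S-\hat w_S$ gives
$$b|S|\ge I(w_S;\hat w_S\mid Z)\ge|S|h-\tfrac12\log_2\big((2\pi e)^{|S|}\det\Sigma_S\big).$$
Therefore
$$\det\Sigma_S\ge(P4^{-b})^{|S|}.\tag{1}$$
Apply Lemma 4.1 to $\Sigma/(P4^{-b})$. ∎

### B.3 Proof of Lemma 4.3

**Notation.** Put $A=2^a-1$ and $\eta=2^{3-a}$.

A *product group* is a set $G=\prod_kG_k$ in which each factor is $\{0\}$, some $u\mathbb Z$, or $\mathbb R$. Let $\rho(G)$ be the integral of $e^{-\pi y^T\Sigma y}$ over $G$, using Lebesgue measure on the factors $\mathbb R$ and counting measure on the others. We use the same notation when zero is deleted from some discrete factors.

Suppose that, in each coordinate, one of $G_k,G'_k$ contains the other. Then
$$\rho(G)\rho(G')\le\rho(G\cap G')\rho(G+G').\tag{2}$$
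To see this, replace each factor $\mathbb R$ by a fine lattice that contains the other factor in that coordinate, and apply (F1). The Riemann-sum normalizations agree on the two sides, so (2) follows in the limit.

Let $\mathbb R^S$ be the coordinate subspace on $S$. Given spacings $u_k$, let $\Lambda_V$ have the factor $u_k\mathbb Z$ for $k\in V$ and $\{0\}$ elsewhere. Write $\Lambda_k=\Lambda_{\{k\}}$. Let $\Lambda_V^\times$ be the set of points of $\Lambda_V$ with support exactly $V$.

Let $G$ be trivial on a set $E$ of coordinates. We say that $(G,E)$ has *load at most $z$* if
$$\rho(G+\mathbb R^S)\le z^{|S|}\rho(G)\qquad\text{for all }S\subseteq E .$$

**Claim.** *If $(G,E)$ has load at most $z$, there are an ordering of $E$ and spacings $u_k=Nz\,32^{j_k}/\sigma_k$ such that:*

- *$\sigma_k\in[1,3/2]$, and the integers $j_k\ge0$ satisfy $|\{k\in E:j_k\ge j\}|\le\eta^j|E|$ for all $j$;*
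- *adding the $\Lambda_k$ to $G$ in this order multiplies $\rho$ by at most $2$ at each step.*

**The claim implies the lemma.** Since $\rho(\mathbb R^S)=(\det\Sigma_S)^{-1/2}\le1$, the claim applies with $G=\{0\}$, $E=[d]$ and $z=1$. Let $L_i$ be the lattice after $i$ steps. Let $\Gamma\subseteq L_d$ have rank $r$, and put $\Gamma_i=\Gamma\cap L_i$.

Each $\Gamma_i/\Gamma_{i-1}$ embeds in $\mathbb Z$, so $\Gamma_i\ne\Gamma_{i-1}$ for exactly $r$ indices. By (F1),
$$\frac{\rho(\Gamma_i)}{\rho(\Gamma_{i-1})}\le\frac{\rho(\Gamma_i+L_{i-1})}{\rho(L_{i-1})}\le\frac{\rho(L_i)}{\rho(L_{i-1})}\le2 .$$
Thus $1/\det\Gamma\le\rho(\Gamma)\le2^r$, and $2L_d$ is the required lattice.

We prove the claim by induction on $|E|$, for all $G$ and $z$. The empty case is trivial. All ties below are broken by a fixed rule.

**Step 1: restricting the relevant sets.** For $V\subseteq E$, let $V^*$ maximize
$$(2z)^{-|S|}\rho(G+\mathbb R^{V\cup S})\quad\text{over }S\subseteq E\setminus V .$$
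This set does not depend on the spacings on $E$. For all $S\subseteq E\setminus V$ and all spacings,
$$\rho(G+\mathbb R^{V\cup S})\le2^{-|V^*|}(2z)^{|S|}z^{|V|}\rho(G),\tag{3}$$
$$\rho(G+\Lambda_V+\mathbb R^S)\le(2z)^{|S\setminus V^*|}\,\rho(G+\Lambda_V+\mathbb R^{S\cap V^*}).\tag{4}$$
For (3), use maximality and then the load bound for $V\cup V^*$. For (4), inequality (2) and maximality give
$$\frac{\rho(G+\Lambda_V+\mathbb R^S)}{\rho(G+\Lambda_V+\mathbb R^{S\cap V^*})}\le\frac{\rho(G+\mathbb R^{V\cup V^*\cup S})}{\rho(G+\mathbb R^{V\cup V^*})}\le(2z)^{|S\setminus V^*|}.$$

Inequality (4) will reduce union bounds to subsets of $V^*$. The factor $2^{-|V^*|}$ in (3) will cancel their number.

**Step 2: choosing one spacing.** Let $u$ be uniform on $[2Nz/3,Nz]$. For every measurable $f\ge0$,
$$\mathbb E\sum_{q\in\mathbb Z\setminus\{0\}}f(qu)\le\frac3{Nz}\int_{\mathbb R}f.\tag{5}$$
Indeed, the left side integrates $f(y)$ against $\frac3{Nz}\sum 1/q$, where the sum is over positive integers $q\in[x,3x/2]$ and $x=|y|/(Nz)$. If $q_0$ is the least such integer, there are at most $\lfloor q_0/2\rfloor+1\le q_0$ terms. So the sum is at most $1$.

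Now let $(G',E')$ have load at most $8z$, and let $k\in E'$. Call $u_k$ *acceptable* if
$$\rho(G'+\Lambda_k+\mathbb R^S)\le2\,(16z)^{|S|}\rho(G')\qquad\text{for all }S\subseteq E'\setminus\{k\}.\tag{6}$$
We show that a uniform $u_k$ is acceptable with probability at least $1/2$. Apply Step 1 to $(G',E')$ with load $8z$ and $V=\{k\}$, and put
$$Y=\sum_{T\subseteq V^*}(16z)^{-|T|}\rho(G'+\Lambda_k^\times+\mathbb R^T).$$
By (4) and the load bound, every $S$ satisfies
$$(16z)^{-|S|}\rho(G'+\Lambda_k+\mathbb R^S)\le\rho(G')+Y .$$
By (5) and (3), $\mathbb EY\le(24/N)\rho(G')$. Since $N\ge48$, Markov's inequality gives the assertion.

**Step 3: a random pass.** Start from $(G',E')=(G,E)$, and visit the elements $k$ of $E$ in increasing order. We maintain that $(G',E')$ has load at most $8z$.

If $k\notin E'$, draw a uniform $u_k$ as a placeholder and do nothing else. If $k\in E'$:

1. Draw $u_k$ uniformly, conditioned on being acceptable.
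2. Let $U_k$ maximize $(8z)^{-|S|}\rho(G'+\Lambda_k+\mathbb R^S)$ over $S\subseteq E'\setminus\{k\}$.
3. Replace $G'$ by $G'+\Lambda_k+\mathbb R^{U_k}$, and remove $k$ and $U_k$ from $E'$.

Maximality of $U_k$ restores the load bound $8z$. Comparison with $S=\emptyset$ shows that the update multiplies $\rho(G')$ by at least $(8z)^{|U_k|}$. So the set $U=\bigcup_kU_k$ satisfies
$$\rho(G+\Lambda_{E\setminus U}+\mathbb R^U)\ge(8z)^{|U|}\rho(G).\tag{7}$$
With $G'$ denoting the group just before the visit to $k$, inequality (6) also gives
$$\rho(G'+\Lambda_k)\le2\rho(G'),\qquad(G'+\Lambda_k,\,U_k)\text{ has load at most }32z.\tag{8}$$

Given all earlier draws, each $u_k$ has density at most twice the uniform density. Integrate out the spacings in $V$ from last to first, using (5). For disjoint $S,V\subseteq E$ this gives
$$\mathbb E\,\rho(G+\Lambda_V^\times+\mathbb R^S)\le\Big(\frac6{Nz}\Big)^{|V|}\rho(G+\mathbb R^{V\cup S}).\tag{9}$$

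**Step 4: some outcome has small $U$.** Here $V^*$ refers to the original $(G,E)$ and $z$. Define
$$M=\max_{S,V\subseteq E\text{ disjoint}}(4z)^{-|S|}A^{|V|}\,\frac{\rho(G+\Lambda_V^\times+\mathbb R^S)}{\rho(G)}.$$
Splitting $\Lambda_V$ by supports shows that, for all disjoint $S,V$,
$$\rho(G+\Lambda_V+\mathbb R^S)\le(4z)^{|S|}(1+1/A)^{|V|}M\rho(G).\tag{10}$$

Let $(S,V)$ attain $M$. By (4), followed by (10),
$$(4z)^{|S|}A^{-|V|}M\rho(G)\le\rho(G+\Lambda_V+\mathbb R^S)\le(2z)^{|S\setminus V^*|}(4z)^{|S\cap V^*|}(1+1/A)^{|V|}M\rho(G).$$
Hence $2^{|S\setminus V^*|}\le(A+1)^{|V|}$, that is,
$$|S\setminus V^*|\le a|V|.\tag{11}$$

Condition (11) involves no randomness. So $M$ is at most the sum of its terms over the fixed family of pairs that satisfy (11). For a given $V$, the number of such $S$ is at most
$$2^{|V^*|}\sum_{i\le a|V|}\binom{|E|}i\le2^{|V^*|}A^{a|V|}(1+1/A)^{|E|}.$$
By (9) and (3), each term has expectation at most $2^{-|V^*|}(6A/N)^{|V|}$. Our choice of $N$ gives $6A^{a+1}/N\le1/A$. Therefore
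$$\mathbb EM\le(1+1/A)^{|E|}\sum_{V\subseteq E}A^{-|V|}=(1+1/A)^{2|E|}.$$

Fix an outcome in which $M$ is at most this value. Then (7) and (10) give $2^{|U|}\le(1+1/A)^{3|E|}$, so
$$|U|\le\frac{3|E|}{A\ln2}\le\eta|E|<|E|.$$

**Step 5: recursion.** For $k\notin U$, keep $u_k$ and set $j_k=0$. By (8), the induction hypothesis applies to each pair $(G'+\Lambda_k,U_k)$ with load $32z$. Use the spacings it returns, add one to their exponents $j$, and insert its ordering of $U_k$ directly after $k$. For $j\ge1$, at most $\eta^{j-1}|U|\le\eta^j|E|$ coordinates have exponent at least $j$.

It remains to check the factor $2$. For each coordinate $l$, it was proved relative to a group $G_1$ in which some earlier coordinates are $\mathbb R$. The actual group $G_0$ that precedes $l$ has lattices in those coordinates, so $G_0\subseteq G_1$. Both are trivial at $l$. By (2),
$$\frac{\rho(G_0+\Lambda_l)}{\rho(G_0)}\le\frac{\rho(G_1+\Lambda_l)}{\rho(G_1)}\le2 .$$
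This proves the claim. ∎

### B.4 Proof of Theorem 4.4

**Reduction to one level.** Filter $\prod_k\sigma_k2^{e_k}\mathbb Z$ by the coordinate sets $D_i$. The $i$-th quotient is the grid on $E_i$ with the form $H^{(i)}=\theta_i(\Sigma^{(i)})^{-1}$. By (F2), it suffices to bound each quotient.

Apply Lemma 4.3 to $\Sigma=\Sigma^{(i)}$ with $a=14$, and call the resulting lattice $\Lambda'$. For $k\in E_i$, put
$$\alpha_k=C_0\,\theta_i\,(2N32^{j_k})^2.$$
We have $\sum_{k\in E_i}32^{2j_k}\le|E_i|\sum_{j\ge0}2^{10j-11j}=2|E_i|$. Thus $\sum_k\alpha_k\le C\Phi_1(H)$ with $C=8N^2C_0$.

**Removing the powers of two.** Put $m_k=2N32^{j_k}2^{e_k}$, which is a power of two. Let $\mathcal L=\prod_{k\in E_i}\sigma_k2^{e_k}\mathbb Z$ with the norm $\|\cdot\|_{\Sigma^{-1}}$. Its dual is $\operatorname{diag}(m_k)^{-1}\Lambda'$. Let $\Pi_r$ be the product of the $r$ largest $m_k$.

Take a rank-$r$ sublattice $\Gamma\subseteq\mathcal L^*$, and let $\omega$ be the wedge product of a basis. In the coordinate basis of $\Lambda'$, the Plücker coordinate of $\omega$ indexed by $I$ lies in $(\prod_{k\in I}m_k)^{-1}\mathbb Z$. This set is contained in $\Pi_r^{-1}\mathbb Z$, because all $m_k$ are powers of two.

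So $\Pi_r\omega$ is integral. It is therefore a nonzero integer multiple of the wedge of a basis of $\Lambda'\cap\operatorname{span}\Gamma$, whose Plücker coordinates are coprime. Lemma 4.3 now gives
$$\det\Gamma\ge1/\Pi_r.\tag{12}$$

**Covering radius.** Let the canonical filtration of $\mathcal L$ have ranks $r_l$ and factors $\nu_l$. The dual of a quotient of $\mathcal L$ is a sublattice of $\mathcal L^*$. So (12) gives, for each $p$,
$$\prod_{l\ge p}\nu_l^{r_l}\le\Pi_{\sum_{l\ge p}r_l}.$$
Sort the $m_k^2$ increasingly and cut them into groups of sizes $r_1,r_2,\dots$, with geometric means $x_1,x_2,\dots$. By (F2), (F3), (F5) and AM–GM,
$$\mu(\mathcal L)^2\le C_0\sum_lr_l\nu_l^2\le C_0\sum_lr_lx_l\le C_0\sum_{k\in E_i}m_k^2 .$$
Multiplying by $\theta_i$ and summing over levels proves (a).

For (b), take $e_k=2-b$. The loss is at most $16C4^{-b}\Phi_1(H)<\lambda_{\min}(H)$, so $\|w-\hat w\|_\infty<1$. Hence $|\hat w_k|<2$ and $|q_k|<2^{b-1}$. ∎

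### B.5 Proof of Theorem 4.5

Put $\delta=\frac2{\pi e}4^{-b}$, and let $\delta\Sigma$ be the second-moment matrix of the error of the tables. Then $\delta\operatorname{tr}(H\Sigma)=D$ and $\delta\Sigma_{kk}\le4$. By (1), whose proof does not involve $H$, all principal minors of $\Sigma$ are at least $1$.

Apply Lemma 4.3 with $a=3+\lceil(\log_2d)^{1/3}\rceil$. Every $j_k$ is at most $(\log_2d)/(a-3)$. Thus $m=2N32^{\max_kj_k}$ satisfies $\log_2m=O((\log d)^{2/3})$.

The lattice $\prod_k(m/\sigma_k)\mathbb Z$ is a sublattice of the one in the lemma. With $t$ from (F4), the dual of $\mathcal L=\prod_k\frac{\sigma_k}{tm}\mathbb Z$ therefore has $\rho\le3/2$. By Poisson summation, the sums of $e^{-\pi x^T\Sigma^{-1}x}$ over any two cosets of $\mathcal L$ differ by a factor of at most $3$.

Sample $x$ from any coset with these weights. Completing the square gives $\mathbb Ee^{2\pi v^Tx}\le3e^{\pi v^T\Sigma v}$ for all $v$. Hence
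$$\Pr\big(|v^Tx|>s\|v\|_\Sigma\big)\le6e^{-\pi s^2},\qquad\mathbb Exx^T\preceq2\Sigma .$$
We have $6de^{-\pi t^2}<1/2$. By Markov's inequality and a union bound, every coset therefore contains an $x$ with
$$\|x\|_H^2\le4\operatorname{tr}(H\Sigma),\qquad|x_k|\le t\sqrt{\Sigma_{kk}}\ \text{ for all }k .$$

Scale by $\sqrt\delta/(2t)$. For the step $\Delta=\sqrt\delta/(2t^2m)$, every $w$ has a grid point with loss at most $D$ and $\|w-\hat w\|_\infty\le1$. If $w\in[-1,1]^d$, its codes satisfy $|q_k|\le2/\Delta<9t^2m\,2^b$. This takes $b+O((\log d)^{2/3})$ bits. ∎

### B.6 Proof of Theorem 4.6

We first show that, at unit step, the mean squared distance from a uniform point to the lattice has expectation at most $0.18\,\Phi_{16}(H)$. By (F2), it suffices to prove the bound $0.18\,r$ on one level of dimension $r$, in the norm $\|\cdot\|_{\Sigma^{-1}}$ with $\Sigma=\Sigma^{(i)}$. Call the lattice on this level $\mathcal L$.

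**Dual points.** Let $r_n(k)$ count the vectors of squared length $k$ in $\mathbb Z^n$. Jacobi's eight-square formula gives $r_8(k)\le16\zeta(3)k^3<20k^3$. So for $k\ge2$,
$$r_{16}(k)\le40k^3+400k(k/2)^6\le9k^7.$$
Also $r_{16}(1)=32$. Thus $r_{16}(k)\le32k^7$ for all $k\ge1$.

For $\|q\|^2=k$, the point $U_Bq/\sigma_B$ is uniform on the shell $k/2\le\|y\|^2\le k$. This shell has volume $vk^8$, where $v=(1-2^{-8})\pi^8/8!$. Almost every $y$ lies only in shells with $k_0\le k<2k_0$, where $k_0=\lceil\|y\|^2\rceil$. Hence the nonzero dual points of one block have expected density at most $\beta=32/v<136.52$.

Put $t_0=\beta^{1/8}/(4\pi)$. Summing over the block set $S$ on which a dual vector is nonzero gives
$$\mathbb E\sum_{y\in\mathcal L^*}e^{-4\pi^2t\,y^T\Sigma y}\le\sum_S\frac{\beta^{|S|/16}}{(4\pi t)^{|S|/2}\sqrt{\det\Sigma_S}}\le\big(1+(t_0/t)^8\big)^{r/16}.\tag{13}$$

**Heat flow.** We use the transport argument of Otto and Villani (2000). Let $f_t$ be the density of $\mathcal N(0,t\Sigma)$ modulo $\mathcal L$, relative to the uniform law. Put $K(t)=\int f_t\ln f_t$. Then $K\le\ln\int f_t^2$. By Parseval, Jensen and (13),
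$$\mathbb EK(t)\le\kappa(t):=\tfrac r{16}\ln\big(1+(t_0/t)^8\big).$$

In our metric, $\partial_tf_t=\frac12\nabla^2f_t$. The velocity field $-\frac12\nabla\ln f_t$ transports $f_t$, and its mean square is $-K'(t)/2$. It carries the point mass at zero to the uniform law. So the mean squared distance $\bar D$ satisfies
$$\sqrt{\bar D}\le\int_0^\infty\sqrt{-K'(t)/2}\,dt .$$

The function $\psi=(-\kappa')^{-1/2}=\big(2t(1+(t/t_0)^8)/r\big)^{1/2}$ increases from zero. By Tonelli's theorem,
$$\mathbb E\int(-K')\psi=\mathbb E\int K\psi'\le\int\kappa\psi'=\int(-\kappa')\psi=\int\frac1\psi .$$
Cauchy–Schwarz now gives
$$\mathbb E\bar D\le\frac12\Big(\int_0^\infty\frac{dt}\psi\Big)^2=r\,t_0\Big(\int_0^\infty\frac{du}{\sqrt{1+u^{16}}}\Big)^2<0.18\,r .$$
Here $t_0<0.14713$, and the last integral equals $\Gamma(\frac{17}{16})\Gamma(\frac7{16})/\sqrt\pi<1.106$.

**Rate.** As $\Delta\to0$, Poisson summation shows that the density of $w$ modulo the lattice tends to the uniform density, uniformly in the rotations and scales. So the loss is at most $(0.18+o(1))\Delta^2\Phi_{16}(H)$.

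Also $\|w-\hat w\|=O(\Delta)$. Coding $\hat w_B$ against the discrete Gaussian on its lattice bounds its entropy by
$$\tfrac12(\log_2e)\,\mathbb E\|\hat w_B\|^2+16\log_2\big(1+\sqrt{2\pi}/\Delta\big)=16\log_2\big(\sqrt{2\pi e}/\Delta\big)+o(1).$$
Finally, $0.18\cdot2\pi e<3.08$. ∎

### B.7 Proof of Theorem 4.7

Let $\Sigma=\delta\Sigma^*$, with $\Sigma^*$ from B.1 for $n=1$, and put $c=\frac12\log_2(\pi e/6)$. The encoder keeps a residual $x$, initially $w$. The schedule keeps a matrix $J=\Sigma+\operatorname{diag}(p_k)$, initially with all $p_k=1$. The invariant is $\mathbb Exx^T\preceq J$.

**One visit.** Choose a channel $k$, with unit vector $\mathbf e_k$, and an amount $0<p\le p_k$. Put $J'=J-p\,\mathbf e_k\mathbf e_k^T$ and $\gamma=p(J^{-1})_{kk}$. Then $1-\gamma=\det J'/\det J>0$.

Round $y=p(J^{-1}x)_k$ with fresh subtractive dither and step $\sqrt{12p(1-\gamma)}$. The output is $y+\xi$, where $\xi$ is uniform, independent of $x$, and has variance $p(1-\gamma)$. Add this output to $\hat w_k$ and subtract it from $x_k$. The new second moment is at most
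$$J+\big(-2p+p\gamma+p(1-\gamma)\big)\mathbf e_k\mathbf e_k^T=J'.$$

Given the dither, the entropy of the output is $h(y+\xi)-h(\xi)$ (Zamir and Feder, 1992). Since $\mathbb E(y+\xi)^2\le p$, the visit costs at most $\frac12\log_2(\det J/\det J')+c$ bits.

**The schedule.** Let $J^{-S}$ be $J$ with $p_k$ set to zero on $S$, and put $g(S)=\frac12\log_2(\det J/\det J^{-S})$. Give the channels of a set $E$ budgets $b_k$, and write $b(S)=\sum_{k\in S}b_k$. Suppose that
$$b(S)\ge g(S)+c\,(2|S|-1)\qquad\text{for all nonempty }S\subseteq E.\tag{14}$$
We show by induction that $2|E|-1$ visits suffice to bring every $p_k$, $k\in E$, to zero within budget. If $|E|=1$, one visit does it.

Otherwise pick $k\in E$. Take the largest $p\in[0,p_k]$ such that (14) still holds after the visit for all $S\subseteq E\setminus\{k\}$. Make this visit, or skip it if $p=0$, and charge its cost to $b_k$. The updated quantities satisfy
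$$b'(S)\ge g'(S)+c\,(2|S|-2)\qquad\text{for all nonempty }S\subseteq E .$$

If $p=p_k$, channel $k$ is finished within budget, and we recurse on $E\setminus\{k\}$.

If $p<p_k$, continuity gives a nonempty $T\subseteq E\setminus\{k\}$ with $b'(T)=g'(T)+c(2|T|-1)$. Finish $T$ by induction. The new function $g$ is then $g'(S\cup T)-g'(T)$. For nonempty $S\subseteq E\setminus T$,
$$b'(S)=b'(S\cup T)-b'(T)\ge g'(S\cup T)-g'(T)+c\,(2|S|-1).$$
This is (14), so $E\setminus T$ can be finished by induction. The number of visits is at most $1+(2|T|-1)+(2|E\setminus T|-1)=2|E|-1$.

**Summary.** Initially $\det J^{-S}\ge\det\Sigma_S\ge\delta^{|S|}$. So (14) holds on $[d]$ with the common budget
$$b=\tfrac12\log_2(1/\delta)+\tfrac12\log_2\det(I+\delta\Sigma^*)+2c .$$
At the end $J=\Sigma$, so the loss is at most $\delta\,\Phi_1(H)$. As $\delta\to0$, we have $\delta=((\pi e/6)^2+o(1))\,4^{-b}$. Each visit needs one inner product with a precomputed vector, which gives the operation count. ∎
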